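\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}\,}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}
\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}
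\newcommand{\bg}{\mathbf g}
\newcommand{\cH}{\mathcal H}\newcommand{\cL}{\mathcal L}\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf On the singular values of fractional powers of random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-integer powers of a random matrix. Let $\bX=n^{-1/2}(X_{jk})_{j,k=1}^n$, where the $X_{jk}$ are independent identically distributed complex random variables with $\E X_{jk}=0$ and $\E|X_{jk}|^2=1$, and let $\bX^\alpha$ be the principal power. We prove that for each fixed real $\alpha$ the empirical distribution of the squared singular values of $\bX^\alpha$ converges weakly, almost surely, to a universal limit $F^{(\alpha)}$. The Fuss--Catalan distribution exists for every $\alpha>0$, but it coincides with $F^{(\alpha)}$ only when $\alpha$ is an integer. For all other $\alpha>0$,
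$$
1-F^{(\alpha)}(x)\sim\frac{|\sin\pi\alpha|\,\Gamma(\frac{\alpha+1}2)}{2\pi^{3/2}\,\Gamma(\frac\alpha2+2)}\,\frac1{\sqrt x},\qquad x\to\infty .
$$
We also find the exact asymptotics at zero. For non-integer $\alpha>1$ it has the Fuss--Catalan exponent and a strictly larger constant. The convergence holds with $z^\alpha$ replaced by any function that is holomorphic on an open subset of full area in the unit disc.
\end{abstract}

\section{Introduction}

Consider an array $X_{jk}$, $j,k\ge1$, of independent identically distributed complex random variables such that
\begin{equation}\label{mom}
\E X_{jk}=0,\qquad \E|X_{jk}|^2=1,
\end{equation}
and write $\bX=n^{-1/2}(X_{jk})_{j,k=1}^n$. For real $\alpha$ let $z^\alpha$ be the principal branch on $\mathbb C\setminus(-\infty,0]$, and define $\bX^\alpha$ by the holomorphic functional calculus. On the root subspaces of the eigenvalues lying on the cut we put $\bX^\alpha=0$. Almost surely these have total dimension $o(n)$, so any other convention leads to the same results. With $s_1(\bA)\ge\dots\ge s_n(\bA)$ standing for the singular values of a matrix $\bA$, set
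$$
\mathcal F_n^{(\alpha)}(x)=\frac1n\,\#\{k:\ s_k^2(\bX^\alpha)\le x\}.
$$

For a positive integer $\alpha$ and entries with a finite fourth moment, Alexeev, G\"otze and Tikhomirov \cite{AGT1,AGT2} proved that $\E\mathcal F_n^{(\alpha)}$ tends to the Fuss--Catalan distribution function $G^{(\alpha)}$, whose moments are
$$
\int x^k\,dG^{(\alpha)}(x)=\frac1{\alpha k+1}\binom{\alpha k+k}{k}.
$$
These numbers are the moments of a compactly supported distribution for every real $\alpha>0$; see \cite{BBCC,Ml}. Both sides of the limit theorem therefore make sense for real $\alpha$, and we ask whether it remains true, for instance for the square root of $\bX$. The first half of the answer is that a universal limit exists.

\begin{thm}\label{conv}
Assume \eqref{mom}. For each real $\alpha$ there is a distribution function $F^{(\alpha)}$, independent of the law of $X_{11}$, such that almost surely $\mathcal F_n^{(\alpha)}\to F^{(\alpha)}$ weakly. The map $\alpha\mapsto F^{(\alpha)}$ is weakly continuous, and $F^{(m)}=G^{(m)}$ for $m=1,2,\dots$
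\end{thm}

Our main result describes both ends of this distribution. Write
$$
m=\lfloor\alpha\rfloor,\qquad \gamma=\alpha-m,\qquad \beta=\alpha+1,
$$
and put, for $\alpha>-1$ and for $\alpha>1$ respectively,
$$
\varkappa(\alpha)=\frac{|\sin\pi\alpha|\,\Gamma(\frac{\alpha+1}2)}{2\pi^{3/2}\,\Gamma(\frac\alpha2+2)},
\qquad
\Phi(\alpha)=m+1+\frac{\sin(2\pi\gamma/\beta)}{\sin(2\pi/\beta)} .
$$

\begin{thm}\label{main}
Let $\alpha>0$ not be an integer. Then
\begin{equation}\label{tail}
1-F^{(\alpha)}(x)\sim\varkappa(\alpha)\,x^{-1/2}\qquad\text{as } x\to\infty .
\end{equation}
As $x\downarrow0$,
\begin{align}
F^{(\alpha)}(x)&\sim\varkappa(-\alpha)\,x^{1/2}&&\text{if }\alpha<1,\label{zero1}\\
F^{(\alpha)}(x)&\sim\Phi(\alpha)\,\frac{\sin(\pi/\beta)}\pi\,x^{1/\beta}&&\text{if }\alpha>1.\label{zero2}
\end{align}
\end{thm}

\begin{cor}
Let $\alpha>0$. Then $F^{(\alpha)}=G^{(\alpha)}$ if and only if $\alpha$ is an integer. For all other $\alpha>0$ the limit distribution of the singular values of $\bX^\alpha$ has infinite mean.
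\end{cor}

Let us compare the behaviour at zero. The function $w=\int v(v+x)^{-1}dG^{(\alpha)}(x)$ solves $w^\beta=v(1-w)$, so that $G^{(\alpha)}(x)\sim\frac\beta\pi\sin(\pi/\beta)\,x^{1/\beta}$. For $\alpha<1$ the exponents differ. For $\alpha>1$ they agree, and $F^{(\alpha)}(x)/G^{(\alpha)}(x)\to\Phi(\alpha)/\beta$. This ratio exceeds $1$ for non-integer $\alpha$, because $\beta=m+1+\gamma$ and the sine is strictly concave on $[0,\pi]$.

Theorem \ref{conv} is a case of a general statement. Let $\mu$ be the uniform distribution on the unit disc. Call $f$ \emph{admissible} if it is holomorphic on an open set $\Omega\subset\mathbb C$ with $\mu(\Omega)=1$. The set $\Omega$ may be disconnected, and no growth condition is imposed on $f$. We define $f(\bX)$ as above, putting it equal to zero on the root subspaces of the eigenvalues outside $\Omega$.

\begin{thm}\label{general}
Assume \eqref{mom}, and let $f$ be admissible with domain $\Omega$. Almost surely the empirical distribution of the singular values of $f(\bX)$ converges weakly to a probability measure $\nu_f$ on $[0,\infty)$ that depends only on $f$.

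Let moreover $f_k$ be admissible functions such that, on each compact subset of $\Omega$, the $f_k$ are eventually defined and converge uniformly to $f$. Then $\nu_{f_k}\to\nu_f$ weakly.
\end{thm}

The proof of \eqref{tail} also covers the matrix logarithm and the matrix sign function.

\begin{cor}\label{logsign}
As $y\to\infty$, the quantity $y\,\nu_f((y,\infty))$ tends to $1/2$ for $f(z)=\log z$ and to $1/\pi$ for $f(z)=\sgn\re z$.
\end{cor}

The earlier results on powers concern integer exponents. Oravecz \cite{Or} computed the moments for powers of the circular element. G\"otze, K\"osters and Tikhomirov \cite[Theorem 8.7]{GKT} obtained the Fuss--Catalan limit under the Lindeberg condition for second moments, and Dubach and Peled \cite{DP} obtained it for words in Ginibre matrices. Convergence in distribution is known to pass from polynomials to rational functions \cite{CMMPY}. These results do not cover a function with a jump across the spectrum, and we know of no earlier limit theorem for the singular values in that situation.

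There is related work on the limit operators. Haagerup and Schultz \cite{HS2} constructed invariant subspaces in a II$_1$ factor by integrating the resolvent of a perturbed operator through its spectrum, and Schultz \cite{Sch} studied the associated unbounded idempotents. Dykema and Krishnaswamy-Usha \cite{DK} showed that for the circular element the angles between such subspaces are not bounded away from zero. The tail \eqref{tail} may be seen as a quantitative counterpart of that fact. Its constant is an integral of the jump of $z^\alpha$ against $\sqrt{1-|z|^2}$, the square root of the eigenvector overlap profile found by Chalker and Mehlig \cite{CM}.

To prove Theorem \ref{general} we bound all but $\eps n$ singular values of $g(\bX)$ by a constant times the maximum of $|g|$ on a compact subset of $\Omega$. This uses the circular law and a theorem from \cite{HS2}, and it reduces everything to rational functions $r(z)=\bb^*(z\bI-\bA)^{-1}\ba$. For these we need estimates that are uniform in the size of $\bA$. When the poles are near zero and $r$ is small, we show that $\int\log(1+y^2)\,d\nu_r$ is close to the least value of a quadratic functional of $(\bA,\ba,\bb)$. For $z^{-\alpha}$ this extremal problem can be solved, and its value is $\Phi(\alpha)$. We do not obtain a closed formula for $F^{(\alpha)}$ or a rate of convergence.

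\section{Auxiliary results}

This section collects the known facts that we use, treats polynomials by truncation, and expresses rational functions through a block matrix.

The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. We write $\re\bA=\frac12(\bA+\bA^*)$ and $\im\bA=\frac1{2i}(\bA-\bA^*)$. The classical inequalities of Ky Fan, Horn, Schur and Weyl may be found in \cite{Bh}. For an $n\times n$ matrix $\bA$ put
$$
\nu_{\bA}=\frac1n\sum_k\delta_{s_k(\bA)},\qquad \cN_{\bA}(y)=\nu_{\bA}((y,\infty)),\qquad J(\bA)=\sum_k\log^+s_k(\bA).
$$
Ky Fan's inequalities read
\begin{equation}\label{fan}
\cN_{\bA+\bB}(x+y)\le\cN_{\bA}(x)+\cN_{\bB}(y),\qquad \cN_{\bA\bB}(xy)\le\cN_{\bA}(x)+\cN_{\bB}(y).
\end{equation}
In particular, $\cN_{\bA-\bB}(\eps)\le\eps$ implies $\dist(\nu_{\bA},\nu_{\bB})\le\eps$, where $\dist$ is the L\'evy distance.

Let $c$ be a circular element of a II$_1$ factor with trace $\tau$, normalized by $\tau(c^*c)=1$. Then $\|c\|=2$. For an affiliated operator $a$ we denote by $\nu_a$ the distribution of $|a|$. The inequalities \eqref{fan} hold for such operators as well \cite{FK}. We rely on the following results.

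\begin{itemize}
\item[(F1)] Under \eqref{mom} the empirical distribution of the eigenvalues of $\bX$ converges weakly to $\mu$ almost surely \cite{TV}. Hence only $o(n)$ eigenvalues lie outside a given open set $\Omega$ with $\mu(\Omega)=1$.

\item[(F2)] The affiliated operators with $\tau(\log^+|a|)<\infty$ form an algebra. The determinant $\Delta(a)=\exp\tau(\log|a|)$ is multiplicative on it, and $a$ is invertible in it when $\Delta(a)>0$. The determinant of a triangular operator matrix, taken with respect to $\Tr\otimes\tau$, is the product of those of its diagonal entries \cite[Section 2]{HS1}.

\item[(F3)] The Brown measure of $c$ is $\mu$ \cite{HL}. That is, $2\log\Delta(c-\lambda)=u(|\lambda|)$ for $\lambda\in\mathbb C$, where
$$
u(s)=s^2-1\quad(s\le1),\qquad u(s)=2\log s\quad(s\ge1).
$$

\item[(F4)] For bounded $a$, the distribution of $|a^\ell|^{1/\ell}$ converges weakly, as $\ell\to\infty$, to that of $|z|$ under the Brown measure of $a$ \cite[Theorem 2.2]{HS2}.
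\end{itemize}

By (F2) and (F3), $r(c)$ is defined for every rational function $r$, and for a polynomial $q$ the Brown measure of $q(c)$ is the image of $\mu$ under $q$. Thus (F4) gives
\begin{equation}\label{hs}
\lim_{\ell\to\infty}\frac1\ell\,\tau\big(\log^+|q(c)^\ell|\big)=\int\log^+|q|\,d\mu .
\end{equation}

\subsection{Truncation}

By the strong law of large numbers, almost surely $\|\bX\|_2^2\le2n$ for large $n$, and then
\begin{equation}\label{cheb}
\cN_{\bX}(y)\le2y^{-2},\qquad y>0 .
\end{equation}

\begin{lem}\label{poly}
Assume \eqref{mom}. For each polynomial $p$, almost surely $\nu_{p(\bX)}\to\nu_{p(c)}$ weakly and $\frac1nJ(p(\bX))\to\tau(\log^+|p(c)|)$.
\end{lem}

\begin{proof}
For Gaussian or bounded entries, the normalized trace of any word in $\bX,\bX^*$ converges almost surely to the trace of the same word in $c,c^*$. The Gaussian limit is due to Voiculescu \cite{Vo}, and the usual moment computation covers both cases. Indeed, the variance is $O(n^{-2})$, and the limit of the mean comes from closed walks that pass each edge of a tree once in each direction. Each edge contributes $\E|X_{jk}|^2=1$ or $\E X_{jk}X_{kj}=0$, whatever the law of the entries.

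In general, let $\widetilde\bX$ be obtained by truncating the $X_{jk}$ at a fixed level $R$, centring and normalizing. Almost surely, for large $n$, \eqref{cheb} holds for both matrices and $\cN_{\bX-\widetilde\bX}(y)\le\delta_Ry^{-2}$, where $\delta_R\to0$ as $R\to\infty$. The matrix $p(\bX)-p(\widetilde\bX)$ is a fixed linear combination of products $\bX^j(\bX-\widetilde\bX)\widetilde\bX^k$. By \eqref{fan}, for given $\eps$ and large $R$ we have $\cN_{p(\bX)-p(\widetilde\bX)}(\eps)\le\eps$. This proves the first claim.

For non-constant $p$, \eqref{fan} and \eqref{cheb} also give $\cN_{p(\bX)}(y)\le C_p\,y^{-2/\deg p}$. So $\log^+y$ is uniformly integrable, and the second claim follows.
\end{proof}

\subsection{Symmetrization}

A \emph{realization} of a rational function $r$ is a triple $(\bA,\ba,\bb)$, with $\bA$ a matrix of some order $N$ and $\ba,\bb\in\mathbb C^N$, such that
$$
r(z)=\bb^*(z\bI-\bA)^{-1}\ba .
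$$
The eigenvalues of $\bA$ are denoted by $\lambda_1,\dots,\lambda_N$. For $N\times N$ matrices $\bS,\bT\ge0$ put
$$
\bY=\bA\otimes1-\bI\otimes c,\qquad
\cH=\begin{pmatrix}\bS\otimes1&i\bY\\ i\bY^*&\bT\otimes1\end{pmatrix},\qquad
\cL(\bA,\bS,\bT)=(\Tr\otimes\tau)\log|\cH| .
$$
Since $\re\cH\ge0$, we have $|\cH|^2\le|\cH+\delta|^2\le|\cH|^2+C\delta$ for $0<\delta<1$. Therefore
\begin{equation}\label{reg}
\cL(\bA,\bS+\delta\bI,\bT+\delta\bI)\to\cL(\bA,\bS,\bT)\qquad\text{as }\delta\downarrow0 .
\end{equation}

\begin{lem}\label{lin}
For any realization of $r$ we have $\cL(\bA,0,0)=\sum_ju(|\lambda_j|)$ and
$$
\tau\big(\log(1+|r(c)|^2)\big)=\cL(\bA,\ba\ba^*,\bb\bb^*)-\cL(\bA,0,0).
$$
\end{lem}

\begin{proof}
The first formula follows from (F2) and (F3) once $\bA$ is brought to triangular form by a unitary matrix. Let $\cH_0$ correspond to $\bS=\bT=0$, and let $\bU$ be the $2N\times2$ matrix $\diag(\ba,\bb)$. Then $\cH=\cH_0+\bU\bU^*$. From $\bb^*\bY^{-1}\ba=-r(c)$ we get
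$$
\bU^*\cH_0^{-1}\bU=i\widehat r,\qquad \widehat r=\begin{pmatrix}0&r(c)^*\\ r(c)&0\end{pmatrix}.
$$
Factor the matrix $\left(\begin{smallmatrix}\cH_0&-\bU\\ \bU^*&1\end{smallmatrix}\right)$ into block triangular matrices in the two usual ways. By (F2),
$$
(\Tr\otimes\tau)\log|\cH|=(\Tr\otimes\tau)\log|\cH_0|+(\Tr\otimes\tau)\log|1+i\widehat r| .
$$
It remains to note that $|1+i\widehat r|^2=\diag(1+|r(c)|^2,\,1+|r(c)^*|^2)$.
\end{proof}

Now let $\bS,\bT>0$. Then $\cH$ has a bounded inverse, and we put $\bR=(\mathrm{id}\otimes\tau)(\cH^{-1})$. Conjugation by $\diag(\bI,-\bI)$ turns $\cH$ into $\cH^*$, so
$$
\re\bR=\diag(\bQ,\bP),
$$
where $\bQ,\bP>0$ are the diagonal blocks of $\bR$. They depend smoothly on $\bS$ and $\bT$.

\begin{lem}\label{dyson}
Let $\bS,\bT>0$. Then, for fixed $\bA$,
\begin{gather}
\bR^{-1}=\bM:=\begin{pmatrix}\bS+\bP&i\bA\\ i\bA^*&\bT+\bQ\end{pmatrix},\label{mde}\\
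d\cL=\Tr(\bQ\,d\bS+\bP\,d\bT),\label{diff}\\
\cL=\log|\det\bM|-\Tr\bP\bQ .\label{free}
\end{gather}
If $\bP=\bQ$, then the matrix $\bW=\bM^*\bM-\bI$ satisfies
\begin{equation}\label{ward}
\bW\ge0,\qquad \Tr(\bW\re\bR)=\Tr(\bS+\bT).
\end{equation}
\end{lem}

\begin{proof}
We recall the equation for matrix-valued semicircular elements \cite[Chapters 9, 10]{MS}. If $\xi_j$ are free standard semicircular elements, $\bB_j$ are Hermitian matrices and $\im\bB>0$, then $\mathbf G=(\mathrm{id}\otimes\tau)(\bB\otimes1-\sum\bB_j\otimes\xi_j)^{-1}$ satisfies $\mathbf G^{-1}=\bB-\sum\bB_j\mathbf G\bB_j$. Apply this to $i\cH$, writing $c=(\xi_1+i\xi_2)/\sqrt2$. Here $\mathbf G=-i\bR$ and $\sum\bB_j\mathbf G\bB_j=\diag(\mathbf G_{22},\mathbf G_{11})$, which gives \eqref{mde}.

Formula \eqref{diff} follows from $d\cL=\re(\Tr\otimes\tau)(\cH^{-1}d\cH)$. To prove \eqref{free}, replace $\bS,\bT$ by $\bS+t\bI,\bT+t\bI$. The derivative in $t$ of the right-hand side is
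$$
\Tr\big(\bQ(\bI+\bP')+\bP(\bI+\bQ')\big)-\Tr(\bP'\bQ+\bP\bQ')=\Tr(\bP+\bQ),
$$
which is the derivative of $\cL$. Both sides equal $2N\log t+o(1)$ as $t\to\infty$, so they coincide.

If $\bP=\bQ$, then $\re(\bR^*\bW)=\re(\bM-\bR^*)=\diag(\bS,\bT)$. Taking the trace gives the equality in \eqref{ward}. If $\bW\mathbf v=w\mathbf v$ with $\mathbf v\neq0$, then $w\,\mathbf v^*(\re\bR)\mathbf v=\mathbf v^*\diag(\bS,\bT)\mathbf v>0$. Hence $w>0$.
\end{proof}

\section{The proof of the convergence}

For a compact set $\Lambda$ write $\|g\|_\Lambda=\max_\Lambda|g|$. The essential point in the next lemma is that the constant does not depend on $g$.

\begin{lem}\label{key}
Let $\Omega$ be open with $\mu(\Omega)=1$, and let $0<\eps<1/4$. There are a compact set $\Lambda\subset\Omega$ with connected complement and a constant $C$, both depending only on $\Omega$ and $\eps$, with the following property. Under \eqref{mom}, almost surely, for all large $n$ and all admissible $g$ whose domain contains $\Lambda$,
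$$
\cN_{g(\bX)}\big(C\|g\|_\Lambda\big)\le3\eps .
$$
\end{lem}

\begin{proof}
Let $K\subset\Omega$ be a finite union of disjoint closed squares with $\mu(K)>1-\eps$. Its complement is connected. By Hilbert's lemniscate theorem \cite[Theorem 5.5.8]{Ra}, for a bounded open neighbourhood of $K$ in $\Omega$ there is a polynomial whose modulus outside this neighbourhood exceeds its maximum modulus on $K$. A suitable multiple $q_1$ of a power of this polynomial satisfies
$$
|q_1|<1\ \text{ on }K,\qquad \Lambda:=\{|q_1|\le12\}\subset\Omega,\qquad q_1'\ne0\ \text{ on }\partial\Lambda .
$$
The complement of $\Lambda$ is connected by the maximum principle. Using \eqref{hs}, fix $\ell\ge1$ such that $q=q_1^\ell$ satisfies
\begin{equation}\label{choice}
\tau(\log^+|q(c)|)-\int\log^+|q|\,d\mu<\eps\ell .
\end{equation}

Let $V$ be the sum of the root subspaces of $\bX$ for the eigenvalues $\lambda$ with $|q(\lambda)|<1$, and let $\bT$ be the restriction of $q(\bX)$ to $V$. By (F1), $V$ has codimension at most $\eps n$ for large $n$. Lemma \ref{block} of the Appendix gives
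$$
J(\bT)\le J(q(\bX))-\sum_{\lambda}\log^+|q(\lambda)|,
$$
where the sum runs over all eigenvalues of $\bX$. By (F1), the lower limit of $n^{-1}$ times this sum is at least $\int\log^+|q|\,d\mu$. Lemma \ref{poly} and \eqref{choice} now show that $J(\bT)\le\eps\ell n$ for large $n$.

With $d=\lceil\eps n\rceil$ we thus have $s_1(\bT)\cdots s_d(\bT)\le e^{\ell d}$. Apply Lemma \ref{lyap} of the Appendix to $\bT/(2e^\ell)$. We obtain an orthogonal projection $\Pi$ onto a subspace of $V$, of codimension at most $2\eps n$ in $\mathbb C^n$, such that
\begin{equation}\label{allk}
\|\bT^k\Pi\|\le2\,(2e^\ell)^k\qquad\text{for all }k\ge0 .
\end{equation}

Let $D=\deg q$. For $z$ in the interior of $\Lambda$ and $w\in\partial\Lambda$,
$$
\frac1{w-z}=\frac{q(w)-q(z)}{w-z}\sum_{k\ge0}\frac{q(z)^k}{q(w)^{k+1}} .
$$
The first factor on the right is a polynomial of degree $D-1$ in $z$. Cauchy's formula therefore gives the Jacobi series
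$$
g(z)=\sum_{j=0}^{D-1}z^j\sum_{k\ge0}b_{jk}\,q(z)^k,\qquad |b_{jk}|\le C_1\|g\|_\Lambda\,12^{-\ell k},
$$
where $C_1$ depends only on $q$. The series converges locally uniformly in the interior of $\Lambda$, which contains the spectrum of $\bX|_V$. Since $2e^\ell12^{-\ell}<\frac12$, inequality \eqref{allk} yields
$$
g(\bX)\Pi=\sum_{j=0}^{D-1}\bX^j\bB_j,\qquad \bB_j=\sum_{k\ge0}b_{jk}\bT^k\Pi,\qquad \|\bB_j\|\le4C_1\|g\|_\Lambda .
$$
By \eqref{fan} and \eqref{cheb} there is $C_2=C_2(D,\eps)$ with $\cN_{\bX^j}(C_2)\le\eps/D$ for all $j<D$. Hence $\cN_{g(\bX)\Pi}(4DC_1C_2\|g\|_\Lambda)\le\eps$. The rank of $g(\bX)(\bI-\Pi)$ is at most $2\eps n$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorems \ref{general} and \ref{conv}]
Given $\eps$, take $\Lambda$ and $C$ from Lemma \ref{key}. By Runge's theorem there is a polynomial $p_\eps$ with $C\|f-p_\eps\|_\Lambda\le\eps$. By (F1), the matrices $f(\bX)-p_\eps(\bX)$ and $(f-p_\eps)(\bX)$ differ by a matrix of rank $o(n)$. Lemmas \ref{key} and \ref{poly} give, almost surely,
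$$
\limsup_{n\to\infty}\dist\big(\nu_{f(\bX)},\nu_{p_\eps(c)}\big)\le3\eps .
$$
Thus the measures $\nu_{p_{1/k}(c)}$ form a Cauchy sequence. The L\'evy metric is complete, so they converge to a probability measure $\nu_f$, and $\nu_{f(\bX)}\to\nu_f$ almost surely. The polynomials $p_\eps$ do not depend on the law of $X_{11}$, so neither does $\nu_f$.

Lemma \ref{key} applied to $f_k-f$ shows that $\dist(\nu_{f_k},\nu_f)\le3\eps$ as soon as $C\|f_k-f\|_\Lambda\le\eps$. This proves Theorem \ref{general}. Theorem \ref{conv} is the case $f(z)=z^\alpha$, and $F^{(m)}=G^{(m)}$ follows from \cite{AGT2} applied to Gaussian entries.
\end{proof}

For admissible $f$ we now put
$$
\cN_f(y)=\nu_f((y,\infty)),\qquad L(f)=\int\log(1+y^2)\,d\nu_f(y)=\int_0^\infty\frac{2y\,\cN_f(y)}{1+y^2}\,dy .
$$
By right continuity the inequalities \eqref{fan} pass to the functions $\cN_f$. In particular,
\begin{equation}\label{sub}
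L(f+g)\le L\Big(\frac f\theta\Big)+L\Big(\frac g{1-\theta}\Big),\qquad 0<\theta<1 .
\end{equation}
For $\eta>0$, the quantity $L(\eta f)=\int_0^\infty\cN_f(\sqrt x)(x+\eta^{-2})^{-1}dx$ is a Stieltjes transform. Karamata's Tauberian theorem and the monotone density theorem \cite[Theorems 1.7.4 and 1.7.2]{BGT} give, for $0<\xi<1$ and $A>0$,
\begin{equation}\label{taub}
L(\eta f)\sim A\eta^{2\xi}\ \ (\eta\downarrow0)\quad\Longrightarrow\quad
\cN_f(y)\sim A\,\frac{\sin\pi\xi}\pi\,y^{-2\xi}\ \ (y\to\infty).
\end{equation}

If $\bX^{\alpha}$ and $\bX^{-\alpha}$ are redefined as the identity on the exceptional root subspaces, they become inverse to each other. Hence
\begin{equation}\label{inv}
F^{(\alpha)}(x)=\nu_{z^\alpha}\big([0,\sqrt x]\big)=\nu_{z^{-\alpha}}\big([1/\sqrt x,\infty)\big),\qquad x>0 .
\end{equation}

\begin{lem}\label{rat}
If $r$ is rational, then $\nu_r=\nu_{r(c)}$. Consequently, for any realization of $r$,
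\begin{equation}\label{Lr}
L(r)=\cL(\bA,\ba\ba^*,\bb\bb^*)-\cL(\bA,0,0).
\end{equation}
\end{lem}

\begin{proof}
We may take complex Gaussian entries. Write $r=p/q$. Almost surely $q(\bX)$ is invertible and $\sup_n\|\bX\|<\infty$. For $x=\bX$ or $x=c$ put
$$
r_\delta(x)=p(x)\,\max\{q(x)^*q(x),\delta^2\}^{-1}q(x)^*,
$$
where the maximum is understood by the functional calculus. The convergence of traces of words and the Weierstrass theorem give $\nu_{r_\delta(\bX)}\to\nu_{r_\delta(c)}$. The normalized rank of $r(x)-r_\delta(x)$ is at most $\nu_{q(x)}([0,\delta])$. Moreover $\limsup_n\nu_{q(\bX)}([0,\delta])\le\nu_{q(c)}([0,\delta])$, and this tends to zero with $\delta$ because $\Delta(q(c))>0$. So $\nu_r=\nu_{r(c)}$, and \eqref{Lr} follows from Lemma \ref{lin}.
\end{proof}

\section{The proof of the main result: the contribution of the cut}

In this section we prove \eqref{tail}, \eqref{zero1} and Corollary \ref{logsign}. For a finite positive measure $\sigma$ with compact support in $\mathbb R$ put
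$$
f_\sigma(z)=\int\frac{d\sigma(t)}{z-t},\qquad |\sigma|=\sigma(\mathbb R),\qquad \varphi(t)=\sqrt{\max\{1-t^2,0\}} .
$$

\begin{lem}\label{cauchy}
For every such $\sigma$,
\begin{equation}\label{weak}
\cN_{f_\sigma}(y)\le\frac{3|\sigma|}y\quad(y>0),\qquad\text{and}\qquad
\lim_{\eta\downarrow0}\frac{L(\eta f_\sigma)}\eta=2\int\varphi\,d\sigma .
\end{equation}
\end{lem}

\begin{proof}
First let $\sigma=\sum_{j=1}^N\sigma_j\delta_{t_j}$. Then $f_\sigma$ has the realization $\bA=\diag(t_j)$, $\ba=\bb=(\sqrt{\sigma_j})$. Take $\bS=\bT=\theta\ba\ba^*+\delta\bI$ with $\theta\ge0$ and $\delta>0$. The element $c^*$ is circular too, and replacing $c$ by $c^*$ interchanges $\bY$ and $\bY^*$. Hence $\bP=\bQ$.

The unitary matrix $2^{-1/2}\left(\begin{smallmatrix}\bI&\bI\\ \bI&-\bI\end{smallmatrix}\right)$ commutes with $\diag(\bP,\bP)$ and transforms $\bM$ into $\diag(\bM_+,\bM_+^*)$, where $\bM_+=\bS+\bP+i\bA$. By Lemma \ref{dyson},
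$$
\re\bM_+^{-1}=\bP,\qquad \|\bM_+^{-1}\|\le1 .
$$
Thus $\bP\le\bI$, and Lemma \ref{stab} of the Appendix gives $\|\bP-\varphi(\bA)\|\le\omega(\theta|\sigma|+\delta)$. Here $\omega(0+)=0$, and $\omega$ does not depend on $N$. By \eqref{Lr}, \eqref{reg} and \eqref{diff},
$$
L(\eta f_\sigma)=\lim_{\delta\downarrow0}\int_0^\eta2\,\ba^*\bP\ba\;d\theta .
$$
Since $\ba^*\varphi(\bA)\ba=\int\varphi\,d\sigma$, we obtain
\begin{equation}\label{unif}
L(\eta f_\sigma)\le2\eta|\sigma|,\qquad
\Big|L(\eta f_\sigma)-2\eta\int\varphi\,d\sigma\Big|\le2\eta|\sigma|\,\omega(2\eta|\sigma|).
\end{equation}
The inequality in \eqref{weak} follows, because $\cN_f(y)\log2\le L(f/y)$.

A general $\sigma$ is a weak limit of finitely supported measures $\sigma_k$ of the same mass, carried by the support of $\sigma$. By Theorem \ref{general}, $\nu_{f_{\sigma_k}}\to\nu_{f_\sigma}$. The inequality in \eqref{weak} passes to the limit. It also makes $\log(1+\eta^2y^2)$ uniformly integrable, so \eqref{unif} holds for $\sigma$ as well.
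\end{proof}

\begin{lem}\label{jump}
Let $f$ be admissible, and suppose that $f=\zeta f_\sigma+h$ on $\{|z|<3\}\setminus\mathbb R$. Here $|\zeta|=1$, $\int\varphi\,d\sigma>0$, and $h$ is holomorphic in $\{|z|<3\}$. Then
$$
\lim_{y\to\infty}y\,\cN_f(y)=\frac2\pi\int\varphi\,d\sigma .
$$
\end{lem}

\begin{proof}
For $h=0$ this follows from Lemma \ref{cauchy} and \eqref{taub} with $\xi=\frac12$. Let $h=\sum h_jz^j$ and $C=\sum|h_j|2^j$. The Taylor polynomials of $h$, evaluated at $c$, have norm at most $C$. So $\cN_h(C)=0$ by Theorem \ref{general}, and $\cN_{f_\sigma}(y+C)\le\cN_f(y)\le\cN_{f_\sigma}(y-C)$ for $y>C$.
\end{proof}

Let $\alpha>-1$ not be an integer. Cauchy's formula for the slit disc of radius $3$ reads
$$
z^\alpha=\frac1{2\pi i}\int_{|w|=3}\frac{w^\alpha\,dw}{w-z}-\frac{\sin\pi\alpha}\pi\int_0^3\frac{t^\alpha\,dt}{z+t}.
$$
The first term is holomorphic for $|z|<3$. By Lemma \ref{jump},
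$$
\lim_{y\to\infty}y\,\cN_{z^\alpha}(y)=\frac{2|\sin\pi\alpha|}{\pi^2}\int_0^1t^\alpha\sqrt{1-t^2}\,dt=\varkappa(\alpha).
$$
For positive exponents this is \eqref{tail}. For exponents in $(-1,0)$ it gives \eqref{zero1}, in view of \eqref{inv}.

Corollary \ref{logsign} follows in the same way from the identities
$$
\log z=\log(z+3)-\int_0^3\frac{dt}{z+t},\qquad
\sgn\im z=\frac i\pi\int_{-3}^3\frac{dt}{z-t}-\frac i\pi\log\frac{3+z}{3-z},
$$
valid for non-real $z$ with $|z|<3$. To pass from $\sgn\im z$ to $\sgn\re z$, replace $\bX$ by $i\bX$.

\section{The proof of the main result: the contribution of the origin}

It remains to prove \eqref{zero2}. By \eqref{inv} and \eqref{taub} it suffices to show that, for non-integer $\alpha>1$,
\begin{equation}\label{goal}
L(\eta z^{-\alpha})\sim\Phi(\alpha)\,\eta^{2/\beta}\qquad\text{as }\eta\downarrow0 .
\end{equation}
We compare $L$ with the following functional of a realization:
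$$
\Psi(\bA,\ba,\bb)=\|\bA\|_2^2-\sum_{j=1}^N|\lambda_j|^2+\|\ba\|^2+\|\bb\|^2 .
$$
The minimization of such sums of squares over realizations is familiar in linear systems theory; see Helmke \cite{He}.

\begin{lem}\label{upper}
For every realization of $r$ we have $L(r)\le\Psi(\bA,\ba,\bb)$.
\end{lem}

\begin{proof}
Let $\bS,\bT>0$. Define $\cH_n$ as $\cH$, with $c$ replaced by the matrix $\bX$ with standard complex Gaussian entries. By the Schur complement formula $\det\cH_n>0$. The singular values of $\cH_n$ are bounded below by a positive constant, and $\frac1n\log\det\cH_n\to\cL(\bA,\bS,\bT)$ almost surely. Fatou's lemma and Jensen's inequality give
$$
\cL(\bA,\bS,\bT)\le\liminf_{n\to\infty}\frac1n\log\E\det\cH_n .
$$
We use the duality formula for the complex Ginibre ensemble (Grela \cite{Gr}; Liu and Zhang \cite[Theorem 2.4]{LZ}):
$$
\E\det\cH_n=\E(\det\bM_{\bZ})^n,\qquad
\bM_{\bZ}=\begin{pmatrix}\bS+\bZ^*&i\bA\\ i\bA^*&\bT+\bZ\end{pmatrix}.
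$$
Here $\bZ$ is an $N\times N$ matrix with density $(n/\pi)^{N^2}\exp(-n\|\bZ\|_2^2)$. In \cite{LZ} the formula appears, up to a rearrangement of blocks, for $\bS=\bT^*$ with $\bT$ an arbitrary complex matrix. Both sides are polynomials in the entries of $\bS$ and $\bT$, so it holds for all $\bS$ and $\bT$.

Put $h(\bZ)=\log|\det\bM_{\bZ}|-\|\bZ\|_2^2$. Then $\E\det\cH_n\le(n/\pi)^{N^2}e^{(n-1)\sup h}\int e^{h}\,d\bZ$, and therefore $\cL(\bA,\bS,\bT)\le\sup h$.

To estimate $h$, write $\bM_{\bZ}=\diag(\bS,\bT)+\bM_0$ and put
$$
\bD=\diag\big(\max\{\bA\bA^*,1\}^{1/2},\ \max\{\bA^*\bA,1\}^{1/2}\big).
$$
Using $\log s\le s-1$, $s\le\frac12(s^2+1)$ and $\|\bD^{-1}\|\le1$, we get
\begin{align*}
\log|\det\bM_{\bZ}|&\le\log\det\bD+\|\bD^{-1}\bM_{\bZ}\|_1-2N\\
&\le\log\det\bD+\Tr(\bS+\bT)+\tfrac12\|\bD^{-1}\bM_0\|_2^2-N\\
&\le\Tr(\bS+\bT)+\|\bZ\|_2^2+\sum_j\big(2\log^+s_j(\bA)+\min\{s_j^2(\bA),1\}-1\big).
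\end{align*}
Thus $\cL(\bA,\bS,\bT)\le\Tr(\bS+\bT)+\sum_ju(s_j(\bA))$. By \eqref{reg}, \eqref{Lr} and Lemma \ref{lin},
$$
L(r)\le\|\ba\|^2+\|\bb\|^2+\sum_ju(s_j(\bA))-\sum_ju(|\lambda_j|).
$$
The function $s^2-u(s)$ is non-decreasing and convex in $\log s$. By Weyl's majorant theorem the difference of the two sums is at most $\|\bA\|_2^2-\sum|\lambda_j|^2$.
\end{proof}

When the poles are close to zero, this bound can be almost reversed, uniformly in their number.

\begin{lem}\label{lower}
Let $0<\eps\le\frac1{10}$. Let $r\ne0$ be a rational function that vanishes at infinity and whose poles $\lambda_1,\dots,\lambda_N$ are simple and satisfy $|\lambda_j|\le\eps$. Denote by $\Psi(r)$ the infimum of $\Psi$ over the realizations of $r$ of order $N$. Then
$$
L(r)\ge(1-4\eps)\min\{\Psi(r),\eps^2\}.
$$
\end{lem}

\begin{proof}
Put $\cL_0=\sum_j(|\lambda_j|^2-1)$. Consider first a triple $(\bA,\bS,\bT)$ such that $\bA$ has the eigenvalues $\lambda_j$, the matrices $\bS,\bT$ are positive definite, and $\bP=\bQ$. Write
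$$
\Theta=\|\bA\|_2^2-\sum_j|\lambda_j|^2+\Tr(\bS+\bT).
$$
We claim that
\begin{equation}\label{claim}
\Theta\le\eps^2\quad\Longrightarrow\quad\cL(\bA,\bS,\bT)-\cL_0\ge(1-4\eps)\,\Theta .
\end{equation}
Let $\Theta\le\eps^2$. The triangular form of $\bA$ shows that $\|\bA\|\le2\eps$, and clearly $\|\bS\|,\|\bT\|\le\eps^2$. By \eqref{ward} all singular values of $\bM$ are at least $1$. Comparing $\bM$ with $\diag(\bP,\bP)$ we get $\bP\ge(1-3\eps)\bI$. The equality in \eqref{ward} then gives $\Tr\bW\le2\Tr(\bS+\bT)$. On the other hand,
$$
\tfrac12\Tr\bW=\tfrac12\|\bM\|_2^2-N\ge\Tr\bP^2+\Tr\bP(\bS+\bT)+\|\bA\|_2^2-N .
$$
By \eqref{free} and the inequality $\log(1+w)\ge w-w^2/2$ for $w\ge0$,
\begin{align*}
\cL(\bA,\bS,\bT)-\cL_0&\ge\tfrac12\Tr\bW-\tfrac14(\Tr\bW)^2-\Tr\bP^2-\cL_0\\
&\ge\|\bA\|_2^2-\sum_j|\lambda_j|^2+(1-3\eps-\eps^2)\Tr(\bS+\bT).
\end{align*}
This proves \eqref{claim}.

The condition $\bP=\bQ$ can always be arranged. For a matrix $\bg>0$, multiply $\cH$ on both sides by $\diag(\bg,\bg^{-1})$. This does not change $\cL$, and it acts by
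$$
(\bA,\bS,\bT,\bP,\bQ)\mapsto(\bg\bA\bg^{-1},\ \bg\bS\bg,\ \bg^{-1}\bT\bg^{-1},\ \bg\bP\bg,\ \bg^{-1}\bQ\bg^{-1}).
$$
The last two matrices are equal if
\begin{equation}\label{gauge}
\bg^2=\bP^{-1/2}(\bP^{1/2}\bQ\bP^{1/2})^{1/2}\bP^{-1/2}.
\end{equation}

Now take a realization of $r$ with $\bA=\diag(\lambda_j)$. For $0\le\theta\le1$ and $0<\delta<\eps^2/(2N)$ consider the triple
$$
(\bA,\ \theta\ba\ba^*+\delta\bI,\ \theta\bb\bb^*+\delta\bI).
$$
Let $\cL(\theta)$ be its value of $\cL$. Let $\bg_\theta$ be given by \eqref{gauge}, and let $\Theta(\theta)$ be the value of $\Theta$ for the transformed triple. Then $\Theta(\theta)$ is continuous, and $\cL(\theta)$ is non-decreasing by \eqref{diff}.

At $\theta=0$ both $\bP$ and $\bQ$ are diagonal, with entries $\delta\,\tau((\delta^2+|c-\lambda_j|^2)^{-1})$. So $\bg_0=\bI$ and $\Theta(0)=2N\delta<\eps^2$. At $\theta=1$ we have
$$
\Theta(1)\ge\Psi(\bg_1\bA\bg_1^{-1},\,\bg_1\ba,\,\bg_1^{-1}\bb)\ge\Psi(r).
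$$
If $\Theta(1)\le\eps^2$, apply \eqref{claim} at $\theta=1$. Otherwise apply it at a point where $\Theta(\theta)=\eps^2$. In both cases $\cL(1)-\cL_0\ge(1-4\eps)\min\{\Psi(r),\eps^2\}$. Letting $\delta\downarrow0$ and using \eqref{reg} and \eqref{Lr}, we obtain the lemma.
\end{proof}

To evaluate $\Psi$ we border the matrix $\bA$:
\begin{equation}\label{border}
\widehat\bA=\begin{pmatrix}0&\bb^*\\ \ba&\bA\end{pmatrix},\qquad
\big[(z\bI-\widehat\bA)^{-1}\big]_{11}=\frac{\det(z\bI-\bA)}{\det(z\bI-\widehat\bA)}=\frac1{z-r(z)} .
\end{equation}
We have $2\|\im\widehat\bA\|_2^2=\|\widehat\bA\|_2^2-\re\Tr\widehat\bA^2$ and $\Tr\widehat\bA^2=\sum\lambda_j^2+2\bb^*\ba$. Hence
\begin{equation}\label{psi}
\Psi(\bA,\ba,\bb)=2\|\im\widehat\bA\|_2^2+2\re\bb^*\ba-2\sum_j(\im\lambda_j)^2 .
\end{equation}

From now on $\alpha>1$ is not an integer, and
$$
f_0(z)=(-1)^mz^{-\alpha},\qquad \rho=\eta^{1/\beta},\qquad\text{so that}\quad \eta f_0(z)=\rho f_0(z/\rho).
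$$
The solutions of $f_0(z)=z$ in $\mathbb C\setminus(-\infty,0]$ are
$$
z_j=\exp\frac{i\pi(m-2j)}\beta,\qquad j=0,\dots,m .
$$
Since $m+1=\beta-\gamma$,
\begin{equation}\label{roots}
2\sum_{j=0}^m(\im z_j)^2=m+1-\sum_{j=0}^m\cos\frac{2\pi(m-2j)}\beta
=m+1-\frac{\sin(2\pi(m+1)/\beta)}{\sin(2\pi/\beta)}=\Phi(\alpha).
\end{equation}

\begin{lem}\label{up}
For all $\eta>0$ we have $L(\eta f_0)\le\Phi(\alpha)\,\eta^{2/\beta}$.
\end{lem}

\begin{proof}
The function $1/(z-f_0(z))$ has residue $1/\beta$ at each $z_j$. It is bounded near the cut and is $O(1/|z|)$ at infinity. On the upper side of the cut $f_0(-t)=t^{-\alpha}e^{-i\pi\gamma}$. Cauchy's formula therefore gives
\begin{equation}\label{ml}
\frac1{z-f_0(z)}=\frac1\beta\sum_{j=0}^m\frac1{z-z_j}
+\frac{\sin\pi\gamma}\pi\int_0^\infty\frac{t^\alpha}{t^{2\beta}+2t^\beta\cos\pi\gamma+1}\,\frac{dt}{z+t}.
\end{equation}
(Decompositions of this kind are classical for Mittag-Leffler functions; see \cite{GM}.) The sign of $f_0$ was chosen so that the right-hand side equals $\int(z-w)^{-1}d\varpi(w)$ with a \emph{positive} measure $\varpi$ on $\{z_0,\dots,z_m\}\cup(-\infty,0]$. Since $\alpha>1$, this measure has a finite second moment, and the left-hand side of \eqref{ml} is $z^{-1}+o(z^{-3})$ as $z\to+\infty$. Consequently
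$$
\int d\varpi=1,\qquad \int w\,d\varpi=0,\qquad\int w^2\,d\varpi=0 .
$$

Divide the negative half-axis into $(-\infty,-k]$ and intervals of length $1/k$, and move the mass of each piece to its barycentre. We obtain finitely supported probability measures $\varpi_k\to\varpi$ with $\int w\,d\varpi_k=0$. By Jensen's inequality, $\re\int w^2\,d\varpi_k\le0$.

Write the operator of multiplication by $w$ in $L^2(\varpi_k)$ in an orthonormal basis whose first vector is the constant $1$. Its matrix $\widehat\bA$ has the form \eqref{border}, with $\bb^*\ba=\int w^2\,d\varpi_k$. This matrix is normal, and its non-real eigenvalues are the non-real $z_j$, each of them simple. By \eqref{psi} and \eqref{roots}, $\Psi(\bA,\ba,\bb)\le\Phi(\alpha)$.

Let $r_k$ be the function with this realization. By \eqref{border}, $1/(z-r_k(z))=\int(z-w)^{-1}d\varpi_k(w)$. On compact sets that avoid the cut and the points $z_j$, this converges uniformly to the non-vanishing function \eqref{ml}. So $r_k\to f_0$ uniformly on such sets.

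The function $\rho r_k(z/\rho)$ has the realization $(\rho\bA,\rho\ba,\rho\bb)$. By Lemma \ref{upper} its value of $L$ is at most $\Phi(\alpha)\rho^2$. These functions converge to $\eta f_0$, so Theorem \ref{general} and Fatou's lemma finish the proof.
\end{proof}

\begin{lem}\label{low}
We have $\liminf_{\eta\downarrow0}\eta^{-2/\beta}L(\eta f_0)\ge\Phi(\alpha)$.
\end{lem}

\begin{proof}
Let $d\sigma(t)=\pi^{-1}\sin(\pi\gamma)\,t^{-\gamma}dt$ on $(0,\infty)$, so that $z^{-\gamma}=\int(z+t)^{-1}d\sigma(t)$. Fix $0<\eps\le\frac1{10}$ and write $f_0=f_1+f_2$, where
$$
f_1(z)=(-z)^{-m}\int_0^\eps\frac{d\sigma(t)}{z+t},\qquad
f_2(z)=(-z)^{-m}\int_\eps^\infty\frac{d\sigma(t)}{z+t}.
$$

We first show that $f_2$ is negligible. Expanding $(z+t)^{-1}$ in powers of $z$, we have
$$
f_2(z)=\sum_{j=1}^{m}(-z)^{-j}\int_\eps^\infty t^{j-m-1}d\sigma(t)+\int_\eps^\infty\frac{t^{-m}\,d\sigma(t)}{z+t}.
$$
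The function $z^{-j}$ is realized by a nilpotent Jordan block of order $j$ and two unit vectors. Multiplying all three by $\eta^{1/(j+1)}$ and applying Lemma \ref{upper}, we get $L(\eta z^{-j})\le(j+1)\eta^{2/(j+1)}$. Thus $\cN_{z^{-j}}(y)=O(y^{-2/(j+1)})$. The last integral has tail $O(1/y)$ by Lemma \ref{jump}. As $m\ge1$, it follows that $\cN_{f_2}(y)=O(y^{-2/(m+1)})$. Since $m+1<\beta$,
\begin{equation}\label{f2}
L(\eta f_2)=O(\eta^{2/(m+1)})=o(\eta^{2/\beta}).
\end{equation}

Next we approximate $\eta f_1$, for fixed $\eta$, by
$$
r_k(z)=\eta\prod_{j=1}^m\Big(\frac{j\eps}{mk}-z\Big)^{-1}\int\frac{d\sigma_k(t)}{z+t},
$$
where the $\sigma_k$ are finitely supported positive measures on $[0,\eps]$ converging weakly to the restriction of $\sigma$. By \eqref{weak} and \eqref{fan}, $\cN_{r_k}(y)\le Cy^{-1/(m+1)}$ with $C$ independent of $k$. Together with Theorem \ref{general} this gives $L(r_k)\to L(\eta f_1)$.

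The poles of $r_k$ are simple and lie in $[-\eps,\eps]$. In any realization whose order equals their number they are the eigenvalues of $\bA$. Also $\bb^*\ba=0$, because $r_k(z)=O(z^{-2})$ at infinity. So \eqref{psi} reduces to $\Psi=2\|\im\widehat\bA\|_2^2$. By Schur's inequality, $\|\im\widehat\bA\|_2^2$ is at least the sum of the squared imaginary parts of the eigenvalues of $\widehat\bA$. By \eqref{border}, these eigenvalues include all solutions of $r_k(z)=z$. Hence
\begin{equation}\label{fix}
\Psi(r_k)\ge2\sum_{z:\ r_k(z)=z}(\im z)^2 .
\end{equation}

As $\eta\downarrow0$,
$$
\rho^{-1}\eta f_1(\rho w)=(-w)^{-m}\int_0^{\eps/\rho}\frac{d\sigma(t)}{w+t}\longrightarrow f_0(w)
$$
locally uniformly off the cut. By Hurwitz's theorem the equation $\eta f_1(z)=z$ has solutions $\rho(z_j+o(1))$, $j=0,\dots,m$. For fixed small $\eta$, the same theorem shows that each of them is a limit of solutions of $r_k(z)=z$. From \eqref{fix} and \eqref{roots} we get $\liminf_k\Psi(r_k)\ge(\Phi(\alpha)-o(1))\rho^2$. Lemma \ref{lower} now yields
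$$
L(\eta f_1)\ge(1-4\eps)(\Phi(\alpha)-o(1))\,\eta^{2/\beta}\qquad\text{as }\eta\downarrow0 .
$$

Finally, \eqref{sub} gives $L(\theta\eta f_1)\le L(\eta f_0)+L\big(\frac{\theta\eta}{1-\theta}f_2\big)$ for $0<\theta<1$. In view of \eqref{f2},
$$
\liminf_{\eta\downarrow0}\eta^{-2/\beta}L(\eta f_0)\ge\theta^{2/\beta}(1-4\eps)\,\Phi(\alpha).
$$
It remains to let $\theta\uparrow1$ and $\eps\downarrow0$.
\end{proof}

Lemmas \ref{up} and \ref{low} prove \eqref{goal}. This completes the proof of Theorem \ref{main}.

\section{Appendix}

\subsection{Two inequalities for singular values}

\begin{lem}\label{block}
If $\bT=\left(\begin{smallmatrix}\bT_1&*\\0&\bT_2\end{smallmatrix}\right)$ with square diagonal blocks, then $J(\bT_1)+\log|\det\bT_2|\le J(\bT)$.
\end{lem}

\begin{proof}
Let the columns of $\bU_1$ and $\bU_2$ be the left and right singular vectors of $\bT_1$ for the singular values greater than $1$. The matrix $\diag(\bU_1,\bI)^*\,\bT\,\diag(\bU_2,\bI)$ is block triangular, and the modulus of its determinant is $e^{J(\bT_1)}|\det\bT_2|$. Its $k$-th singular value is at most $s_k(\bT)$, so this modulus is at most $e^{J(\bT)}$.
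\end{proof}

\begin{lem}\label{lyap}
Let $\bB$ be a matrix of order at least $d$ with spectral radius less than $1$, and suppose that $s_1(\bB)\cdots s_d(\bB)\le2^{-d}$. Then there is a subspace of codimension $d-1$ on which $\|\bB^k\mathbf v\|\le2\|\mathbf v\|$ for all $k\ge0$ simultaneously.
\end{lem}

\begin{proof}
Put $\bD=\sum_{k\ge0}\bB^{*k}\bB^k$, and let $h_1\ge h_2\ge\dots\ge1$ be its eigenvalues. We have $\bD-\bI=(\bD^{1/2}\bB)^*(\bD^{1/2}\bB)$. Horn's inequality for products of singular values gives
$$
\prod_{j\le d}(h_j-1)\le\prod_{j\le d}h_j\prod_{j\le d}s_j^2(\bB).
$$
Hence $(1-1/h_d)^d\le\prod_{j\le d}(1-1/h_j)\le4^{-d}$, that is, $h_d\le\frac43$. On the span of the eigenvectors belonging to $h_d,h_{d+1},\dots$ we therefore have $\sum_k\|\bB^k\mathbf v\|^2\le\frac43\|\mathbf v\|^2$.
\end{proof}

\subsection{Stability of the matrix equation}

\begin{lem}\label{stab}
There is a non-decreasing function $\omega$ on $(0,\infty)$ with $\omega(0+)=0$ and the following property. Let $\bA$ be Hermitian, let $\bS,\bP>0$, and suppose that $\bM_+=\bS+\bP+i\bA$ satisfies $\re\bM_+^{-1}=\bP$ and $\|\bM_+^{-1}\|\le1$. Then, whatever the order of the matrices,
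$$
\|\bP-\varphi(\bA)\|\le\omega(\|\bS\|).
$$
\end{lem}

\begin{proof}
The left-hand side never exceeds $1$. Below, $o(1)$ denotes a matrix whose norm tends to zero with $\|\bS\|$, uniformly in all other data.

By assumption, $\bK:=\bM_+-\bM_+^{-1}=\bS+i\bB$ with $\bB$ Hermitian. The map $w\mapsto1/w-w$ sends the half-disc $\{|w|<1,\ \re w>0\}$ conformally onto the right half-plane. Its inverse $\psi$ extends continuously to the closed half-plane, including infinity. Each eigenvalue $w$ of $\bM_+^{-1}$ satisfies $\re w>0$ and $\re(1/w-w)>0$, so it lies in the half-disc. Therefore $\bM_+^{-1}=\psi(\bK)$.

The function $\psi$ is a uniform limit, on the closed half-plane, of polynomials in $\chi(z)=(1-z)/(1+z)$. The matrices $\chi(\bK)$ and $\chi(i\bB)$ are contractions, and $\|\chi(\bK)-\chi(i\bB)\|\le2\|\bS\|$. By von Neumann's inequality for contractions,
$$
\bM_+^{-1}=\psi(i\bB)+o(1).
$$

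For real $y$ put $\zeta(y)=y+\im\psi(iy)$. If $|y|\le2$, then $\psi(iy)=\sqrt{1-y^2/4}-iy/2$ and $\zeta(y)=y/2$. If $|y|>2$, then $\psi(iy)$ is purely imaginary and $|\zeta(y)|=\frac12(|y|+\sqrt{y^2-4})>1$. In both cases $\re\psi(iy)=\varphi(\zeta(y))$. It follows that
$$
\bP=\re\bM_+^{-1}=\varphi(\zeta(\bB))+o(1),\qquad
\bA=\bB+\im\bM_+^{-1}=\zeta(\bB)+o(1).
$$
Finally, $\varphi$ is a uniform limit on $\mathbb R$ of polynomials in $(t+i)^{-1}$ and $(t-i)^{-1}$. The resolvent identity then gives $\varphi(\bA)=\varphi(\zeta(\bB))+o(1)$, which proves the lemma.
\end{proof}

\end{document}
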